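# A better channel can destroy stabilizability in wireless networked control with delayed mode observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plant controlled over a finite-state Markov channel is a Markov jump linear system whose mode reaches the controller one step late. We ask whether it remains mean square stabilizable when the delivery probabilities are raised and the channel transitions are kept fixed. It need not, even if all causal controllers are allowed. Over the two-state Gilbert channel, the dependence on the bad-state delivery probability is essentially arbitrary. Given disjoint compact sets $E_+\subset[0,1]$ and $E_-\subset[0,1)$, we construct a single-input plant and a positively correlated chain for which one gain stabilizes throughout $E_+$ and no controller stabilizes anywhere in $E_-$. We also determine the plants that no improvement of a channel can harm, among stabilizable plants without unit-circle eigenvalues. With one input, they are those whose unstable part is absent or has characteristic polynomial $z^n-c$. With any number of inputs, and no two distinct unstable eigenvalues whose ratio is a root of unity, they are those whose unstable part is fully actuated.

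## I. INTRODUCTION

Requirements on a wireless control link are usually stated as lower bounds on the probability of packet delivery. This presumes that a link which exceeds the requirement is at least as good as one which meets it.

For Bernoulli dropouts the presumption is correct, and it leads to the critical arrival probability [2]. For Kalman filtering over two-state Markov channels, a coupling argument gives a critical curve [3]. Control over finite-state Markov channels [4] leads to Markov jump linear systems (MJLSs, [5]) with one time-step delayed mode observations, whose optimal regulator was derived in [6]. Zacchia Lun and D'Innocenzo [1] gave necessary and sufficient stabilizability conditions for this model. In their example, stabilizability is lost as an interferer approaches the receiver. Later work treats output feedback [7] and dropout compensation [8], while [9], [10] consider losses that themselves form a two-state chain. These results provide tests and controllers for a given channel. To our knowledge, it has not been asked whether stabilizability in the model of [1] survives an improvement of the channel.

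We show that it does not, in three ways.

1. Over the Gilbert channel used in [1], a suitable plant and chain produce any prescribed pattern of stabilizable and non-stabilizable delivery probabilities on two disjoint compact sets, provided that the lossless channel is on the stabilizable side (Theorem 1).
2. A reversal occurs with a second-order plant for every mean duration of the bad state (Theorem 2).
3. Among stabilizable plants without unit-circle eigenvalues that have one input or a non-resonant unstable spectrum, only two special families are safe on all channels (Theorem 3).

The effect recalls the paradox of Braess [11] and its wireless version [12]. Those arise from selfish agents, whereas here a single controller is redesigned optimally for each channel. The proofs draw on the mean square small gain argument [13], on the use of omitted values of analytic functions in gain margin problems [14], and on subspace recursions from geometric control [15]. Controllability under dropouts that are known in advance is studied in [16].

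**Notation and preliminaries.** Matrices are real. Transposition is denoted by an apostrophe, the identity by $\mathbb I$, and the spectral radius by $\rho$. For symmetric $X$ we write $X[x]=x'Xx$. Inequalities between tuples of matrices are meant componentwise. The standard basis is $e_1,\dots,e_n$. The open unit disc is $\mathbb D$, and $\|f\|_2^2$ is the mean of $|f|^2$ over the unit circle.

## II. COMMUNICATION CHANNEL MODEL

**Finite-state channels.** The channel state $\theta_k\in\{1,\dots,N\}$ is an ergodic Markov chain with transition probability matrix (TPM) $[p_{ij}]$. The variable $\nu_k$ equals $1$ if the $k$-th packet is delivered and $0$ otherwise. Given the chain, the $\nu_k$ are independent, and $\nu_k=1$ with probability $\hat\nu_{\theta_k}$. An *improvement* of a channel has the same TPM and delivery probabilities at least as large in every state.

**Gilbert channel.** Here $N=2$. The good state $1$ is lossless, and the bad state $2$ has delivery probability $\hat\nu\in[0,1]$. The chain is *positively correlated* if $p_{12}<p_{22}$. When the bad state represents the activity of an on-off interferer, moving the interferer away raises $\hat\nu$ and leaves the TPM unchanged.

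## III. CONTROL SCHEMES

As in [1], the actuator applies zero when a packet is lost:
$$x_{k+1}=Ax_k+\nu_kBu_k. \tag{1}$$
A *causal controller* computes $u_k$ from $x_0,\dots,x_k$ and from the channel states and transmission outcomes up to time $k-1$. It may be nonlinear, time-varying or randomized.

**Definition 1.** The system (1) is *stabilizable* if there are gains $K_1,\dots,K_N$ such that $u_k=K_{\theta_{k-1}}x_k$ gives $\mathbb E\|x_k\|^2\to0$ for all $(x_0,\theta_{-1})$.

The convergence is then exponential. Adding white process noise does not change the set of stabilizing gains [1, Proposition 3 and Theorem 1], so we omit it.

**Delayed mode observations.** For $\mathbf X=(X_1,\dots,X_N)\succeq0$, define the Riccati map
$$\mathcal R_i(\mathbf X)[x]=\min_u\sum_{j}p_{ij}\Big(\hat\nu_jX_j[Ax+Bu]+(1-\hat\nu_j)X_j[Ax]\Big). \tag{2}$$
It is order preserving and positively homogeneous. The next statement is a standard consequence of dynamic programming. It shows that our negative results apply to every causal controller.

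**Proposition 1.** The following are equivalent:

1. The system (1) is stabilizable.
2. For each $(x_0,\theta_{-1})$, some causal controller gives $\mathbb E\|x_k\|^2\to0$.
3. There is $\mathbf X\succ0$ with $\mathcal R(\mathbf X)\prec\mathbf X$.

They fail if $\mathcal R(\mathbf X)\succeq\mathbf X$ for some nonzero $\mathbf X\succeq0$.

*Proof:* See Appendix.

**Instantaneous mode observations.** Suppose that the probabilities $\hat\nu_j$ are raised to $\tilde\nu_j$. A controller that knew $\theta_k=j$ could recreate the old channel by sending zero with probability $1-\hat\nu_j/\tilde\nu_j$. So could a receiver that discards packets according to the measured channel state. In both cases an improvement is harmless. With the delay, one input must serve all the states $j$ in (2), and this argument is no longer available.

## IV. STABILIZABILITY ANALYSIS

**Gilbert channels.** Let $\psi(\zeta)=1+a_1\zeta+\dots+a_n\zeta^n$ be a real polynomial with $a_n\ne0$, and put $a=(a_1,\dots,a_n)'$. Let $S$ be the shift, with $Se_j=e_{j+1}$ for $j<n$ and $Se_n=0$. Set $b=e_1$ and $A_0=S-ba'$. For $\lambda>1$, consider the plant and the Gilbert channel given by
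$$A=\lambda A_0,\qquad B=b,\qquad p_{12}=\lambda^{-2n-1},\qquad p_{22}=\lambda^{-2}. \tag{3}$$
The gain $K=\lambda a'$ is deadbeat, since $A+bK=\lambda S$. On symmetric matrices define
$$\mathcal M_{\hat\nu}(X)=(1-\hat\nu)A_0'XA_0+\hat\nu S'XS.$$
This is the second moment operator of $A_0$ under its deadbeat gain and Bernoulli dropouts. For large $\lambda$, this fixed loop decides whether any controller can stabilize (3).

**Proposition 2.** Let $E_+\subset[0,1]$ and $E_-\subset(0,1)$ be compact, with $\rho(\mathcal M_{\hat\nu})<1$ on $E_+$ and $\rho(\mathcal M_{\hat\nu})>1$ on $E_-$. For all sufficiently large $\lambda$, the gain $K$ stabilizes (3) for every $\hat\nu\in E_+$, and (3) is not stabilizable for any $\hat\nu\in E_-$.

*Proof:* See Appendix.

The stability of the fixed loop can be shaped through the values that $\psi$ takes in $\mathbb D$.

**Proposition 3.** Let $E_+\subset[0,1]$ and $E_-\subset[0,1)$ be disjoint compact sets, with $E_-\neq\emptyset$. There is a nonconstant real polynomial $\psi$ with $\psi(0)=1$ such that $\rho(\mathcal M_{\hat\nu})<1$ on $E_+$ and $\rho(\mathcal M_{\hat\nu})>1$ on $E_-$.

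*Proof:* See Appendix.

**Theorem 1.** Let $E_+\subset[0,1]$ and $E_-\subset[0,1)$ be disjoint compact sets. There are a controllable single-input plant, a mode-independent gain $K$, and a positively correlated two-state TPM such that, over the corresponding Gilbert channel,

- $K$ is stabilizing for every $\hat\nu\in E_+$;
- the system is not stabilizable for any $\hat\nu\in E_-$.

*Proof:* See Appendix.

Thus a critical delivery probability need not exist, and the stabilizable values of $\hat\nu$ can form arbitrarily many intervals. For instance, some plant is stabilizable when the bad state loses every packet, but not when it delivers between $1\%$ and $99\%$ of them. The value $\hat\nu=1$ must be excluded from $E_-$, because that channel is lossless.

**Second-order plants.** The construction (3) uses short bad periods and may need a high order. Neither is required for a single reversal. Let
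$$A=\lambda\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad B=e_1, \tag{4}$$
with $\lambda>1$, and assume that $p_{12}>0$ and $0<s<1$, where $s=\lambda^2p_{22}(1-\hat\nu)$. For $c>0$ define the quadratic polynomials
$$J_1(t)=\lambda^2(1+t)^2+c\lambda^4p_{12}(1-\hat\nu)\sum_{j\ge0}s^j\big(1+(j+2)t\big)^2,$$
$$J_2(t)=c\lambda^2\sum_{j\ge0}s^j\big(1+(j+1)t\big)^2,$$
and let $m_i=\min_t\big(p_{i1}J_1(t)+p_{i2}\hat\nu J_2(t)\big)$.

**Proposition 4.** If $m_1<1$ and $m_2<c$, then (4) is stabilizable. If $m_1\ge1$ and $m_2\ge c$, it is not.

*Proof:* See Appendix.

**Theorem 2.** For every $p_{22}\in(0,1)$ there are $\lambda>1$ and $p_{12}\in(0,p_{22})$ such that (4) is stabilizable for $\hat\nu=0$ and is not stabilizable for some $\hat\nu>0$.

*Proof:* See Appendix.

**Plants that cannot be harmed.** We now fix the plant and let the channel vary.

**Definition 2.** A plant is *monotone* if, whenever it is stabilizable over a finite-state channel, it is stabilizable over every improvement of that channel.

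Suppose that $A$ has no eigenvalue on the unit circle, and let $(A_u,B_u)$ be the unstable part of the plant. We assume that this part is controllable and has order $n\ge1$, since otherwise the channel plays no role in stabilizability. The plant is *non-resonant* if no ratio of two distinct eigenvalues of $A_u$ is a root of unity.

**Theorem 3.** Under these assumptions:

1. A single-input plant is monotone if and only if $\det(z\mathbb I-A_u)=z^n-c$ for some $c$.
2. A non-resonant plant with any number of inputs is monotone if and only if $\operatorname{rank}B_u=n$.

For each non-monotone plant in these two classes, there is a channel over which a causal controller surely brings the unstable part to zero in bounded time, and over which stabilizability is lost when one delivery probability is raised from $0$ to $1$.

*Proof:* See Appendix.

**Remark 1.** The mechanism is as follows. When several packets are needed to cancel the state, the correct content of each depends on when the later ones will arrive. Suppose that two futures of the channel are possible, and that the current packet is delivered only in the first. The controller can then send the input suited to the first future at no risk. If the packet may also be delivered in the second, there may be no input that suits both.

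Theorem 3 does not cover resonant multi-input plants, nor plants with unit-circle eigenvalues such as the pendulum on a cart of [1].

## V. NUMERICAL EXAMPLE

Consider (4) with $\lambda=2$, $p_{12}=0.0005$ and $p_{22}=0.2$. The table lists the data of Proposition 4. The polynomials are exact, and the minima are rounded.

| $\hat\nu$ | $c$ | $J_1(t)$ | $J_2(t)$ | $m_1$ | $m_2$ | Stabilizable |
|---|---|---|---|---|---|---|
| $0$ | $0.8$ | $4.032+8.384t+5.792t^2$ | $16+160t+720t^2$ | $0.9975$ | $0.7984$ | yes |
| $1/16$ | $2$ | $4.06+8.6t+6.22t^2$ | $32+256t+896t^2$ | $1.0956$ | $2.0777$ | no |
| $1/4$ | $3$ | $4.045+8.315t+4.72t^2$ | $30+150t+300t^2$ | $0.3990$ | $2.0693$ | yes |

The plant can be stabilized when the active interferer destroys every packet, and also when it destroys three packets in four. When it destroys fifteen in sixteen, no causal controller succeeds. A design verified against total loss in the bad state is therefore not a worst-case design.

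## APPENDIX

### A. Proof of Proposition 1

Clearly 1) implies 2). Write $\mathbf I=(\mathbb I,\dots,\mathbb I)$. By dynamic programming, $\mathcal R^k(\mathbf I)_i[x]$ is the minimum of $\mathbb E\|x_k\|^2$ over causal controllers, given $x_0=x$ and $\theta_{-1}=i$. It is attained by linear feedback.

Under 2) we thus have $\mathcal R^k(\mathbf I)\to0$, so $\mathcal R^T(\mathbf I)\preceq\mathbf I/2$ for some $T$. Repeating the optimal $T$-step controller gives $\sum_k\mathbb E\|x_k\|^2\le C\|x_0\|^2$. The optimal finite-horizon costs, defined by $\mathbf X^{(0)}=0$ and $\mathbf X^{(k+1)}=\mathbf I+\mathcal R(\mathbf X^{(k)})$, are therefore nondecreasing and bounded. For large $k$ we have $\mathbf X^{(k+1)}-\mathbf X^{(k)}\prec\mathbf I$, which is 3) for $\mathbf X^{(k)}$.

Under 3), linear minimizers in (2) give gains for which $\mathbb E\,X_{\theta_{k-1}}[x_k]$ decays geometrically. This proves 1).

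Finally, suppose that $\mathcal R(\mathbf X)\succeq\mathbf X\succeq0$ with $\mathbf X\ne0$, scaled so that $\mathbf X\preceq\mathbf I$. Then $\mathcal R^k(\mathbf I)\succeq\mathbf X$ for all $k$, and 2) fails. ∎

### B. Proof of Proposition 2

*Stability on $E_+$.* Use the operator norm induced by the spectral norm. By compactness,
$$\mu=\sup_{\hat\nu\in E_+}\sum_{t\ge1}\|\mathcal M_{\hat\nu}^t\|<\infty.$$
Put $\sigma=\sum_{t=1}^{n-1}\|\mathcal M_1^t\|$, and note that $\mathcal M_1^n=0$.

Under the gain $K$, and given $\theta_0,\dots,\theta_{k-1}$, the mean of $\|x_k\|^2$ is $\lambda^{2k}\mathcal P(\mathbb I)[x_0]$. Here $\mathcal P$ is the ordered product with a factor $\mathcal M_1$ for each good slot and $\mathcal M_{\hat\nu}$ for each bad slot. Give each slot the weight $\lambda^2$ times its transition probability, and split the channel path into maximal runs of equal states.

Summed over its possible lengths, a good run contributes at most $\lambda^{2n-2}\sigma$. A bad run that follows a good one contributes at most $\lambda^{1-2n}\mu$, because $\lambda^2p_{12}=\lambda^{1-2n}$ and $\lambda^2p_{22}=1$. Each such pair of runs contributes at most $\sigma\mu/\lambda$. Allowing for an initial bad run and a final good run,
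$$\sum_k\mathbb E\|x_k\|^2\le\|x_0\|^2(1+\lambda^2\mu)(1+\lambda^{2n-2}\sigma)\sum_{j\ge0}(\sigma\mu/\lambda)^j.$$
This is finite for $\lambda>\sigma\mu$.

*Non-stabilizability on $E_-$.* Suppose, to the contrary, that (3) is stabilizable along a sequence of pairs $(\lambda,\hat\nu)$ with $\lambda\to\infty$ and $\hat\nu\in E_-$. Take $X_1,X_2$ from item 3) of Proposition 1, scaled so that the least eigenvalue of $X_2$ is $1$. Substituting $u=\lambda(a'x+v)$ in (2) gives
$$X_i[x]\ge\lambda^2\min_v\Big(p_{i1}X_1[Sx+bv]+p_{i2}\hat\nu X_2[Sx+bv]+p_{i2}(1-\hat\nu)X_2[A_0x]\Big). \tag{5}$$

Take $i=1$. Since $A_0$ is invertible, the last term shows that $X_1\succeq c\lambda^{1-2n}\mathbb I$, with $c>0$ independent of $\lambda$ and $\hat\nu$. We may assume $p_{11}\ge1/2$. If $X_1[x]\ge\gamma\sum_{l\le j}(e_l'x)^2$ for all $x$, the first term of (5) then gives
$$X_1[x]\ge\tfrac12\lambda^2\gamma\sum_{l\le j-1}(e_l'x)^2.$$
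After $n-1$ such steps, $X_1[x]\ge c\,2^{1-n}\lambda^{-1}(e_1'x)^2$.

Now take $i=2$, and put $r=c\,2^{1-n}(\lambda^2-1)/\lambda$. Since $e_1'(Sx+bv)=v$, we obtain $X_2\succeq\mathcal N(X_2)$, where
$$\mathcal N(X)[x]=\min_v\big(rv^2+\hat\nu X[Sx+bv]+(1-\hat\nu)X[A_0x]\big)=\mathcal M_{\hat\nu}(X)[x]-\frac{\hat\nu^2(b'XSx)^2}{r+\hat\nu X[b]}.$$
The map $\mathcal N$ is order preserving and $X_2\succeq\mathbb I$, so $X_2\succeq\mathcal N^T(\mathbb I)$ for every $T$.

Choose unit vectors $x$ with $X_2[x]=1$, and pass to a subsequence along which $x\to x_*$ and $\hat\nu\to\nu_*\in E_-$. Write $\mathcal M=\mathcal M_{\nu_*}$. As $r\to\infty$, we have $\mathcal N^T(\mathbb I)\to\mathcal M^T(\mathbb I)$ for each fixed $T$. Hence $\mathcal M^T(\mathbb I)[x_*]\le1$ for all $T$.

The set $L=\{x:\sup_T\mathcal M^T(\mathbb I)[x]<\infty\}$ is therefore a nonzero subspace. It is invariant under both $A_0$ and $S$, because $0<\nu_*<1$. Invariance under $S$ gives $e_n\in L$. Then $A_0e_n=-a_ne_1\in L$, and so $L=\mathbb R^n$. Thus $\mathcal M^T(\mathbb I)$ is bounded. Since $\mathcal M$ is order preserving, this gives $\rho(\mathcal M)\le1$, a contradiction. ∎

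### C. Proof of Proposition 3

*A frequency-domain test.* Let $\hat\nu<1$, and put $\tau(\hat\nu)=-\hat\nu/(1-\hat\nu)$ and $\bar A=S-(1-\hat\nu)ba'$. Direct computation gives
$$\mathcal M_{\hat\nu}(X)=\bar A'X\bar A+\hat\nu(1-\hat\nu)X[b]\,aa',$$
$$\det(\mathbb I-\zeta\bar A)=(1-\hat\nu)(\psi(\zeta)-\tau),\qquad\sum_{k\ge0}a'\bar A^kb\,\zeta^{k+1}=\frac{\psi(\zeta)-1}{(1-\hat\nu)(\psi(\zeta)-\tau)}.$$
If $\tau\in\psi(\mathbb D)$, then $\rho(\mathcal M_{\hat\nu})\ge\rho(\bar A)^2>1$. Suppose instead that
$$\tau\notin\psi(\overline{\mathbb D}),\qquad|\tau|\,\Big\|\frac{\psi-1}{\psi-\tau}\Big\|_2^2<1. \tag{6}$$
Then $\rho(\bar A)<1$. Let $Y\succ0$ solve $Y-\bar A'Y\bar A=aa'+\varepsilon\mathbb I$. By Parseval's identity and (6), $\hat\nu(1-\hat\nu)Y[b]<1$ for small $\varepsilon>0$. Hence $\mathcal M_{\hat\nu}(Y)\prec Y$, and $\rho(\mathcal M_{\hat\nu})<1$. For $\hat\nu=1$ the operator is nilpotent.

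*Construction of $\psi$.* Enlarge $E_+$ so that it contains a small interval ending at $1$. Put $F_+=\tau(E_+\setminus\{1\})$ and $F_-=\tau(E_-)$. These are disjoint subsets of $(-\infty,0]$. The first is closed and contains a half-line, and the second is compact.

The domain $\Omega=\mathbb C\setminus F_+$ is connected and symmetric about the real axis. By the uniformization theorem [17], a plane domain that omits at least two points is holomorphically covered by $\mathbb D$. Let $f:\mathbb D\to\Omega$ be the unique covering map with $f(0)=1$ and $f'(0)>0$. It is onto, and by uniqueness its Taylor coefficients are real.

Choose a compact neighborhood $U\subset\Omega\setminus\{1\}$ of $F_-$. By compactness, $U\subset f(r_0\mathbb D)$ for some $r_0<1$. Fix $r\in(r_0,1)$ and a compact neighborhood $Z\subset\Omega$ of $f(r\overline{\mathbb D})$. Then
$$C=\sup\{|\tau|/|z-\tau|^2:\ \tau\in F_+,\ z\in Z\}<\infty.$$
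For $m\ge3$ define
$$g_m(\zeta)=r\Big(\frac{1+\zeta}2\Big)^m,\qquad h_m=f\circ g_m+1-f(r2^{-m}).$$
Each $h_m$ is holomorphic near $\overline{\mathbb D}$, has real coefficients, and satisfies $h_m(0)=1$. The added constant $1-f(r2^{-m})$ tends to zero.

The image of $\mathbb D$ under $(1+\zeta)/2$ is $\{\varrho e^{i\phi}:0<\varrho<\cos\phi\}$. So $g_m(\mathbb D)$ contains the punctured disc of radius $r\cos^m(\pi/m)$, and this radius exceeds $r_0$ for large $m$. Since $f(0)\notin U$, it follows that $f(g_m(\mathbb D))\supset U$. Moreover, $h_m\to1$ boundedly and almost everywhere on the circle. For large $m$, therefore,
$$F_-\subset h_m(\mathbb D),\qquad h_m(\overline{\mathbb D})\subset\operatorname{int}Z,\qquad C\|h_m-1\|_2^2<1. \tag{7}$$

Fix such an $m$. The Taylor polynomials $\psi_j$ of $h_m$ converge uniformly on $\overline{\mathbb D}$, so they eventually have the last two properties in (7). They also eventually have the first. Otherwise, along a subsequence, $\psi_j$ would omit in $\mathbb D$ a value $\tau_j\to\tau_*\in F_-$. This contradicts Hurwitz's theorem, since the nonconstant function $h_m-\tau_*$ has a zero in $\mathbb D$.

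Take $\psi=\psi_j$ with $j$ large. Then $F_-\subset\psi(\mathbb D)$, and (6) holds for all $\tau\in F_+$. ∎

### D. Proof of Theorem 1

If $E_-$ is empty, any stable controllable plant with $K=0$ will do. Otherwise take $\psi$ from Proposition 3 and use (3), which is controllable and positively correlated. If $0\notin E_-$, Proposition 2 completes the proof.

If $0\in E_-$, then $\rho(A_0)>1$. Starting from the bad state, the channel stays there and loses $k$ packets with probability $\lambda^{-2k}(1-\hat\nu)^k$. Thus every controller gives
$$\mathbb E\|x_k\|^2\ge(1-\hat\nu)^k\|A_0^kx_0\|^2.$$
This excludes stabilizability, for every $\lambda$, whenever $(1-\hat\nu)\rho(A_0)^2>1$. The remaining points of $E_-$ form a compact subset of $(0,1)$, to which Proposition 2 applies. ∎

### E. Proof of Proposition 4

Put $w_i=p_{i2}(1-\hat\nu)>0$ and $y(x)=e_2'Ax$, and define
$$X_2[x]=c\sum_{j\ge0}w_2^j\,y(A^jx)^2,\qquad X_1[x]=y(x)^2+w_1X_2[Ax].$$
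Then $X_2[x]=c\,y(x)^2+w_2X_2[Ax]$ and $X_i[(t,1)']=J_i(t)$. The vector $Ax+Bu$ has second coordinate $y(x)$ and a free first coordinate. Hence $\mathcal R_i(\mathbf X)[x]=w_iX_2[Ax]+m_iy(x)^2$, that is,
$$\mathcal R_1(\mathbf X)[x]-X_1[x]=(m_1-1)y(x)^2,\qquad\mathcal R_2(\mathbf X)[x]-X_2[x]=(m_2-c)y(x)^2.$$
The second claim now follows from Proposition 1.

If $m_1<1$ and $m_2<c$, the minimizing gains give $\sum_k\mathbb E\,y(x_k)^2<\infty$. Each packet is lost with conditional probability at least $\min(w_1,w_2)$, so $\sum_k\mathbb E\,y(Ax_k)^2<\infty$ as well. The functionals $y(x)$ and $y(Ax)$ are linearly independent, and thus $\mathbb E\|x_k\|^2\to0$. ∎

### F. Proof of Theorem 2

Write $h=p_{22}$ and fix $\kappa$ with $h<\kappa(1-h)^2<1$. For small $\delta>0$ put
$$\lambda^2=(1-\delta)/h,\qquad p_{12}=\kappa h^2\delta^3/2.$$
For both $\hat\nu=0$ and $\hat\nu=\delta^2$ we have $1-s\sim\delta$ as $\delta\to0$. The sums of $s^j$, $js^j$ and $j^2s^j$ are then asymptotic to $\delta^{-1}$, $\delta^{-2}$ and $2\delta^{-3}$. So, for fixed $c$, the polynomial $J_1$ converges coefficientwise to $(1+t)^2/h+\kappa ct^2$, and
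$$\min_tJ_1(t)\to\Big(h+\frac1{\kappa c}\Big)^{-1}. \tag{8}$$

For $\hat\nu=0$ take $c=1-h$. The limit (8) is less than $1$, so $m_1<1$ and $m_2<c$ for small $\delta$.

For $\hat\nu=\delta^2$ take $c$ with $1/(\kappa(1-h))<c<(1-h)/h$. The limit (8) now exceeds $1$, so $m_1>1$ for small $\delta$. In the polynomial $(1-h)J_1+h\delta^2J_2$, the constant term tends to $(1-h)/h$, the linear coefficient stays bounded, and the leading coefficient tends to infinity. Hence $m_2\to(1-h)/h>c$.

Proposition 4 gives both conclusions. ∎

### G. Proof of Theorem 3

Gains that stabilize the unstable part produce exponentially decaying inputs in mean square, so they stabilize the whole plant. Conversely, a controller for the whole plant gives a causal controller for the unstable part, by simulating the stable part. We may thus assume $(A,B)=(A_u,B_u)$. Write $\mathcal B=\operatorname{im}B$.

*Step 1: the monotone plants.* Let $\operatorname{rank}B=n$. No controller affects the state before the first delivery, and a gain with $A+BK=0$ makes it zero from then on.

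In the single-input case with polynomial $z^n-c$, we may take $A=S+ce_1e_n'$ and $B=e_1$. The coordinates circulate, and each is multiplied by $c$ when it returns to the first position. It can be changed only by a packet delivered at such a return. The gain $-ce_n'$ makes it zero at the first opportunity and keeps it zero.

In both cases one gain minimizes $\|x_k\|$ along every realization, and this minimum cannot increase when losses are replaced by deliveries. Coupling a channel with its improvement shows that the plant is monotone.

*Step 2: frames.* A *frame* is a finite acyclic directed graph in which every vertex can be reached from a root. Each vertex other than the root is a channel state with delivery probability $0$ or $1$, called a lost or a delivered slot. The channel moves to a uniformly chosen successor until it reaches a terminal vertex.

For a subspace $V$, let $\Phi(V)$ be the set of initial states from which a causal controller can surely end the frame in $V$. It is the value at the root of the backward recursion that starts from $V_i=V$ at terminal vertices and sets
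$$V_i=A^{-1}\big(V_i^0\cap(V_i^1+\mathcal B)\big). \tag{9}$$
Here $V_i^d$ is the intersection of the $V_j$ over the successors $j$ of $i$ with delivery probability $d$, or $\mathbb R^n$ if there are none. The map $\Phi$ preserves inclusions, and $\Phi(V)\supset V$ if $V$ is $A$-invariant.

Running one frame after another composes their maps, with the earlier frame on the left. By (9), we have the following building blocks.

- A lost slot gives $A^{-1}V$, and a delivered slot gives $A^{-1}(V+\mathcal B)$.
- A choice between two lost slots, followed by frames $\Phi_1$ and $\Phi_2$ respectively, gives $A^{-1}(\Phi_1(V)\cap\Phi_2(V))$.
- A *pause*, made of a random number of lost slots between $1$ and $n$, gives $V^\circ=\bigcap_{j=1}^nA^{-j}V$. This is the largest $A$-invariant subspace of $V$.

The last block is the *switch*. Let two frames map $V$ to $\alpha$ and $\beta$. The root of the switch has three successors: a delivered slot followed by the first frame, a lost slot followed by the second, and a distinguished slot also followed by the second. The switch is *off* if the distinguished slot is lost and *on* if it is delivered. By (9),
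$$\Gamma_{\rm off}(V)=A^{-1}\big(\beta\cap(\alpha+\mathcal B)\big),\qquad\Gamma_{\rm on}(V)=A^{-1}\big(\beta\cap((\alpha\cap\beta)+\mathcal B)\big). \tag{10}$$

*Step 3: from a frame to a channel.* We claim that it suffices to find a frame with one switch, whose maps take $A$-invariant values and satisfy
$$\Phi_{\rm off}^n(\{0\})=\mathbb R^n,\qquad\Phi_{\rm on}(W)=W\ \text{ for some subspace }W\ne\mathbb R^n. \tag{11}$$
Form a channel that runs the frame, then $T$ or $T+1$ lost slots with equal probabilities, and then starts again. This chain is irreducible and aperiodic.

With the switch off, each round can take the state from $\Phi_{\rm off}^j(\{0\})$ into $\Phi_{\rm off}^{j-1}(\{0\})$, because the added lost slots preserve these subspaces. So the state can surely be brought to zero in bounded time.

With the switch on, consider the least value of $\mathbb E\operatorname{dist}(x_{\rm end},W)^2$ at the end of the frame. By dynamic programming it is attained, and it is a positive semidefinite quadratic form in the initial state $x$. Its kernel is $\Phi_{\rm on}(W)=W$, so it is at least $\gamma\operatorname{dist}(x,W)^2$ for some $\gamma>0$. Since $W$ is invariant,
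$$\operatorname{dist}(A^Tx,W)\ge\operatorname{dist}(x,W)/\|A^{-T}\|,$$
and $\|A^{-T}\|\to0$. For large $T$, every round thus at least doubles the mean square distance from $W$, whatever the controller. Starting a round outside $W$ gives $\sum_k\mathbb E\|x_k\|^2=\infty$, which rules out stabilizability. This proves the claim.

*Step 4: single-input plants.* Suppose that the characteristic polynomial is not of the form $z^n-c$, so that $n\ge2$. Put $b_j=A^{-j}B$. Any $n$ consecutive vectors $b_j$ form a basis. Also $b_n$ is not parallel to $b_0$, since otherwise controllability would make the characteristic polynomial equal to some $z^n-c$.

In the switch, let the first frame consist of $n-1$ delivered slots, and the second of $n-1$ lost slots followed by a delivered one. For $V=\{0\}$ they give
$$\alpha=\operatorname{span}(b_1,\dots,b_{n-1}),\qquad\beta=\operatorname{span}(b_n).$$
We have $\alpha+\mathcal B=\mathbb R^n$ and $\alpha\cap\beta=\beta\cap\mathcal B=\{0\}$. By (10), $\Gamma_{\rm off}(\{0\})=\operatorname{span}(b_{n+1})$ and $\Gamma_{\rm on}(\{0\})=\{0\}$.

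Now run a pause, $n-1$ delivered slots, $t$ lost slots, and the switch. This frame has
$$\Phi_{\rm off}(\{0\})=\big(\alpha+\operatorname{span}(b_{2n+t})\big)^\circ,\qquad\Phi_{\rm on}(\{0\})=\alpha^\circ.$$
For some $t\in\{0,\dots,n-1\}$ we have $b_{2n+t}\notin\alpha$, and then the first subspace is $\mathbb R^n$. The second is $\{0\}$. Indeed, a suitable power of $A^{-1}$ turns any nonzero vector of $\alpha$ into a combination of $b_1,\dots,b_n$ with a nonzero coefficient on $b_n$. So (11) holds with $W=\{0\}$.

*Step 5: generic times for non-resonant plants.* Assume non-resonance and $\mathcal B\ne\mathbb R^n$. The identity component of a linear algebraic group is irreducible, has finite index, and lies in every closed subgroup of finite index [18, §1.2]. Hence, for some $q\ge1$, the Zariski closure $G$ of $\{A^{qt}:t\in\mathbb Z\}$ in $GL_n(\mathbb C)$ is irreducible.

By non-resonance, distinct eigenvalues of $A$ have distinct nonzero $q$-th powers. Hermite interpolation of local branches of the $q$-th root then expresses $A$ as a real polynomial in $A^q$. So $A$ and $A^q$ have the same invariant subspaces, and $(A^q,B)$ is controllable. A frame for $(A^q,B)$ becomes a frame for $(A,B)$ with the same map if $q-1$ lost slots are inserted before each choice of a successor. To prove (11), we may therefore replace $A$ by $A^q$.

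The closures of the tails $\{A^{-t}:t\ge t_0\}$ are nested translates of one another. By the descending chain condition they coincide, so each equals $G$. We say that a property holds for *generic* $t$ if it holds for all large $t$ for which $A^{-t}$ lies in some fixed nonempty Zariski-open subset of $G$. By irreducibility, any finitely many such properties hold together for infinitely many $t$.

For a subspace $V$, the space $(gV+\mathcal B)^\circ$ consists of the $x$ for which the equations $A^jx=gv_j+Bu_j$, $1\le j\le n$, are solvable with $v_j\in V$. Its dimension is determined by the ranks of two matrices with entries affine in $g$. It thus has a constant value $d(V)$ on a nonempty open subset of $G$. Since $G$ is a group, $d(A^sV)=d(V)$ for all $s\in\mathbb Z$.

*Step 6: choice of $W$.* Call a frame *anchored* if it begins with a pause and a delivered slot. Its map has the form $\Theta(V)=(\Psi(V)+\mathcal B)^\circ$, where $\Psi$ is the map of the remaining frame. The invariant subspaces $\Theta^j(\{0\})$ increase to the fixed point $\Theta^n(\{0\})$. If the remaining frame is empty, this fixed point is $\mathcal B^\circ\ne\mathbb R^n$.

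Choose an anchored $\Theta$ for which $W=\Theta^n(\{0\})$ is a proper subspace of the largest possible dimension. From $W\subset(W+\mathcal B)^\circ\subset\Theta(W)=W$ we get $d(W)=\dim W$.

Let $\mathcal F$ be the family of all subspaces $A^s\Psi(W)$, where $s\in\mathbb Z$ and $\Psi$ is the map of a frame. Its members contain $W$, and it includes $W$ and $\mathbb R^n$. If $V\in\mathcal F$ and $t$ is large, then $A^{-t}V$ is itself of the form $\Psi(W)$. By the building blocks of Step 2, it follows that $A^{-t}V+\mathcal B\in\mathcal F$ for large $t$, and that $\mathcal F$ is closed under intersections.

Call $V\in\mathcal F$ *useful* if $d(V)>\dim W$. For generic $t$, the subspace $(A^{-t}V+\mathcal B)^\circ$ strictly contains $W$ if $V$ is useful, and equals $W$ otherwise. The space $\mathbb R^n$ is useful, and $W$ is not.

*Step 7: choice of the switch.* Let $\beta$ be a useful subspace of least dimension, and let $H$ be the smallest invariant subspace containing it. Then $H\not\subset W$. Let $\alpha\in\mathcal F$ have the largest dimension subject to $H\not\subset\alpha$.

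By controllability, the open condition $\mathcal B\not\subset g\alpha$ holds at some power $g$ of $A$. So for generic $t$ the subspace $A^{-t}\alpha+\mathcal B\in\mathcal F$ has larger dimension than $\alpha$, and hence contains $H$.

Since $H\not\subset\alpha$, we may replace $\beta$ by some $A^s\beta$ so that $\beta\not\subset\alpha$. By minimality, $\alpha\cap\beta$ is then not useful. Now replace $\alpha,\beta$ by $A^{-t}\alpha,A^{-t}\beta$ for one generic $t$. Both are then images of $W$ under frames, and
$$\beta\subset\alpha+\mathcal B,\qquad(\beta+\mathcal B)^\circ\ne W=\big((\alpha\cap\beta)+\mathcal B\big)^\circ.$$
The second relation shows that $\beta\not\subset(\alpha\cap\beta)+\mathcal B$.

Build the switch from these two frames. By (10), $\Gamma_{\rm off}(W)=A^{-1}\beta$ is useful. The subspace $\Gamma_{\rm on}(W)\in\mathcal F$ has smaller dimension, so it is not useful. For a generic $t$, consider the anchored frame with map
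$$\Phi(V)=\big(A^{-t}\,\Gamma(\Theta^n(V))+\mathcal B\big)^\circ.$$
It satisfies $\Phi_{\rm on}(W)=W$, while $\Phi_{\rm off}(\{0\})$ strictly contains $W$. By the maximality of $\dim W$, we conclude that $\Phi_{\rm off}^n(\{0\})=\mathbb R^n$. This is (11), and the proof is complete. ∎
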